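\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\intercal}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Critical Dimension for Calibrating\\ Adaptive Huber Confidence Sets}
\author{Claude}
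\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence sets for a linear model with heavy-tailed errors can be built by bootstrapping the excess Huber loss. We determine, up to logarithmic factors, the largest dimension $d$ at which any method can estimate the distribution of this statistic from $n$ observations. The errors have conditional mean zero, constant conditional variance and $q\ge4$ bounded conditional moments. For Gaussian designs, negligible truncation bias and a robustification parameter $\log n\le\tau\lesssim\sqrt{n/d}$, the critical dimension is $\max\{\tau^{2q},\sqrt{n\tau^q}\}$. Below it we construct thresholds with asymptotically exact coverage. Above it, no bootstrap or other estimator has asymptotically smaller worst-case Kolmogorov error than the constant guess $1/2$. For four moments and $\tau\asymp(n/d)^{1/4}$, Chen and Zhou proved that the multiplier bootstrap is valid when $d=o(n^{1/3})$. In that setting the critical dimension is $n^{2/3}$. An explicit threshold reaches it for every sub-Gaussian design, and it cannot be passed even for symmetric errors that are independent of Gaussian covariates.
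\end{abstract}

\section{Introduction}

When regression errors have only a few moments, the least squares estimator has large deviations far more often than it does under normal errors. The loss of \citet{H64} repairs this if its robustification parameter grows with the sample size \citep{SZF20}, an idea that goes back to \citet{C12} for the mean. Such deviation bounds involve unspecified constants, so inference needs a second step in which a critical value is learned from the data.

This step is usually left to the bootstrap, and it is justified under a condition that the dimension be at most some power of the sample size. A condition of this kind might reflect the proof, the particular resampling scheme, or a real lack of information in the data. This paper finds the point at which the information runs out.

\subsection{Confidence sets}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations with common law $P$ from the model $Y=X^\T\theta^*+\eps$, where $\theta^*\in\R^d$. The Huber loss $\ell_\tau(x)$ equals $x^2/2$ for $|x|\le\tau$ and $\tau|x|-\tau^2/2$ otherwise. Let $\wh\theta_\tau$ minimize $\cL_\tau(\theta)=\sum_i\ell_\tau(Y_i-X_i^\T\theta)$. The confidence set with threshold $z$ is
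\begin{equation}\label{set}
\{\theta\in\R^d:\cL_\tau(\theta)-\cL_\tau(\wh\theta_\tau)\le z\}.
\end{equation}
It covers $\theta^*$ exactly when the excess loss $T=\cL_\tau(\theta^*)-\cL_\tau(\wh\theta_\tau)$ is at most $z$. The task of the bootstrap is therefore to estimate $G_P(z)=\PP(T\le z)$.

\citet{CZ20}, building on \citet{SZ15}, showed that the Gaussian multiplier bootstrap estimates $G_P$ consistently in Kolmogorov distance when $d=o(n^{1/3})$. They assume a sub-Gaussian design, four conditional moments, and $\tau\asymp\{n/(d+\log n)\}^\eta$ with $1/4\le\eta<1/2$. We ask when \emph{any} estimator of $G_P$ can be uniformly consistent.

With $q\ge4$ conditional moments, the answer is governed by
\begin{equation}\label{dstar}
d_*=\max\big\{\tau^{2q},\ (n\tau^q)^{1/2}\big\}.
\end{equation}
Suppose that the design is Gaussian, the errors have conditional mean zero and constant conditional variance, the truncation bias is negligible, and $\log n\le\tau\lesssim\sqrt{n/d}$. Theorem~\ref{thm:main} shows that consistent calibration is possible if $d\ll d_*/(\log n)^{3/2}$ and impossible if $d\gg d_*(\log n)^3$. For $q=4$ and $\tau\asymp(n/d)^\eta$ this gives the following exponents.
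\begin{center}
\begin{tabular}{lll}
\hline
Tuning exponent & Critical dimension & Attained for\\
\hline
$0<\eta<1/4$ & $n^{(1+4\eta)/(2+4\eta)}$ & Gaussian designs, negligible bias\\
$1/4\le\eta\le1/2$ & $n^{8\eta/(1+8\eta)}$ & all sub-Gaussian designs\\
\hline
\end{tabular}
\end{center}
The second row needs only the distributional assumptions of Chen and Zhou. It runs from $n^{2/3}$, at their main choice $\eta=1/4$, to $n^{4/5}$.

\subsection{Earlier work and main ideas}

Particular calibrations are known to break down as the dimension grows. For the chi-square approximation to likelihood ratios, see \citet{P88} and \citet{SCC19}. For residuals and the residual and pairs bootstraps, see \citet{BF83}, \citet{M96} and \citet{EP18}. The last paper suggests that a universal robust bootstrap may be hard to obtain in high dimensions. In the other direction, \citet{FK24} show that norms of sums of independent vectors can be bootstrapped when $d=o(n)$, under suitable moment conditions. \citet{HMN26} study a different limit of heavy-tailed inference, for sub-Gaussian confidence intervals for a mean. We know of no published lower bound that applies to every calibration of a robust likelihood ratio statistic.

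Our starting point is an identity that reduces the problem to estimating $\sum_i(|\eps_i|-\tau)_+^2$ with error $o(\sqrt d)$. Substituting residuals for errors leaves a bias of order at most $d\tau^{-q}$. This explains the first term in \eqref{dstar}.

The second term requires removing that bias. If errors and covariates are independent, an out-of-sample residual is the error plus independent noise, and \citet{EP18} proposed to deconvolve it. Here errors and covariates need not be independent. Moreover, Gaussian deconvolution of an empirical distribution gains only logarithmic factors \citep{F91}. We instead fit a joint law of $(X,Y)$ whose covariate marginal is exactly Gaussian, and deconvolve \emph{inside the fitted law}. A fresh estimation error points in a random direction. We show that it therefore acts on the fitted law almost like independent noise, up to frequencies $d^{1/4}$ times the reciprocal of its length. The fit is a minimum distance estimator in the tradition of \citet{Y85}. It compares square roots of probabilities, as in the interval tests of \citet{CV25}.

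The lower bound hides a rapid oscillation of the error density at the point $\tau$, where $\ell_\tau''$ jumps. Indistinguishable pairs of this type are familiar from deconvolution \citep{F91} and from the estimation of nonsmooth functionals \citep{LNS99,CL11}. Our comparison of the two mixtures combines correlation bounds for a hidden direction, as in \citet{DKS17}, with a chi-square form of Fano's inequality, as in \citet{CGZ16}. The use of the Efron--Stein inequality for an excess loss follows \citet{BM11}.

\subsection{Organization of the paper}

Section~\ref{sec:upper} constructs two calibrations and states their guarantees. Section~\ref{sec:lower} gives the lower bound and the critical dimension. Section~\ref{sec:disc} discusses the scope of the results. All proofs are in the appendices.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$. The upper $\alpha$-quantile of $\chi^2_d$ is $\chi^2_{d,\alpha}$. Both $d$ and $\tau$ may depend on $n$, and limits are taken as $n\to\infty$. The numbers $q\ge4$ and $K\ge1$ are fixed. Constants $c$, $C$ and those implicit in $\lesssim$ depend only on $(q,K)$ unless stated otherwise. All $O_\PP$ and $o_\PP$ statements are uniform over the class of laws under consideration.

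\section{Calibrated confidence sets}\label{sec:upper}

\subsection{Preliminaries}

Let $\Sigma=\E XX^\T$ be positive definite, and put $Z=\Sigma^{-1/2}X$ and $\psi=\ell'_\tau$. Throughout the paper,
\begin{equation}\label{range}
1\le\tau\le K\sqrt{n/d}.
\end{equation}
The right side is the largest order of $\tau$ allowed in the deviation bounds of \citet{CZ20}.

\begin{condition}\label{cond}
(i) $\PP(|u^\T Z|\ge Kt)\le2e^{-t^2}$ for all unit vectors $u$ and all $t\ge0$.
(ii) Almost surely, $\E(\eps|X)=0$, $\E(\eps^2|X)=\sigma^2$ and $\E(|\eps|^q|X)\le K$, where $\sigma^2\ge1/K$ is a constant.
(iii) The vector $b=\E\psi(\eps)Z$ satisfies $\|b\|\le K\tau^{-1}\sqrt{d/n}$.
\end{condition}

\begin{remark}[{\sf On the bias condition}]\label{rem:bias}
Parts (i) and (ii) are Condition 2.1 of \citet{CZ20}, with the constants held fixed. Part (iii) says that the truncation bias is small relative to the stochastic error. It follows from (ii) whenever $\tau^q\ge n/d$, because $\|b\|\le K\tau^{1-q}$. For any $\tau$, it holds if $\eps$ is symmetric given $X$, or if $\eps$ is independent of a centered $X$.
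\end{remark}

Let $\cP$ be the class of laws satisfying Condition~\ref{cond}. Let $\cG\subset\cP$ consist of those with $X\sim N(0,\Sigma)$. Let $\cI\subset\cG$ consist of those with $\eps$ symmetric and independent of $X$. For a class $\mathcal Q$, define
\[
R_n(\mathcal Q)=\inf_{\wh G}\sup_{P\in\mathcal Q}\E\sup_{z}|\wh G(z)-G_P(z)|,
\]
where the infimum is over all estimators, randomized or not. The choice $\wh G\equiv1/2$ shows that $R_n\le1/2$.

Let $\Pi$ be the least squares hat matrix and $\mathrm{RSS}$ the residual sum of squares, and put $\wh\sigma^2=\mathrm{RSS}/(n-d)$. Define $\omega(x)=x^2/2-\ell_\tau(x)=(|x|-\tau)_+^2/2$ and $\boldsymbol\eps=(\eps_1,\dots,\eps_n)^\T$. Since $\|\boldsymbol\eps\|^2=\boldsymbol\eps^\T\Pi\boldsymbol\eps+\mathrm{RSS}$,
\begin{equation}\label{decomp}
T=Q+M-\Omega,\qquad Q=\tfrac12\boldsymbol\eps^\T\Pi\boldsymbol\eps,\quad M=\tfrac12\mathrm{RSS}-\cL_\tau(\wh\theta_\tau),\quad\Omega=\sum_{i=1}^n\omega(\eps_i).
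\end{equation}
The term $Q$ is close in law to $\sigma^2\chi^2_d/2$, and $M$ is observed. Given an estimator $\wh\Omega$ of $\Omega$, let $\wh G$ be the distribution function of $\wh\sigma^2\chi^2_d/2+M-\wh\Omega$ with the data held fixed. Its upper $\alpha$-quantile is
\begin{equation}\label{thr}
\wh z_\alpha=\wh\sigma^2\chi^2_{d,\alpha}/2+M-\wh\Omega.
\end{equation}
We say that $\wh\Omega$ gives a \emph{valid calibration over} $\mathcal Q$ if
\begin{equation}\label{valid}
\sup_{P\in\mathcal Q}\Big\{\E\sup_z|\wh G(z)-G_P(z)|+\sup_{0<\alpha<1}|\PP(T\le\wh z_\alpha)-(1-\alpha)|\Big\}\to0.
\end{equation}

\subsection{Two calibrations}

Split the indices into sets $I_1,I_2$ of sizes $n_1,n_2\ge\lfloor n/2\rfloor$. Let $\bar\theta_k$ be the least squares estimator computed from $I_k$, using generalized inverses when necessary. The first estimator is
\begin{equation}\label{plug}
\wh\Omega_{\rm plug}=\sum_{i\in I_1}\omega(Y_i-X_i^\T\bar\theta_2)+\sum_{i\in I_2}\omega(Y_i-X_i^\T\bar\theta_1).
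\end{equation}
The resulting threshold requires one Huber fit and three least squares fits.

The second estimator subtracts an estimate of the bias of \eqref{plug}. Let $\mathcal A$ be the class of sets $\{w\in\R^{d+1}:|a_1^\T w|>c_1,\ |a_2^\T w|>c_2\}$ with $a_1,a_2\in\R^{d+1}$ and $c_1,c_2\in\R$.

\medskip\noindent{\sc Step 1} (Fitting). Let $P_{n,1}$ be the empirical law of $(X_i,Y_i)$, $i\in I_1$. Among all laws of $(X,Y)$ under which $X$ is centered Gaussian, choose $\wt P$ to minimize
\[
\sup_{A\in\mathcal A}\big|\wt P(A)^{1/2}-P_{n,1}(A)^{1/2}\big|
\]
to within $1/n$.\footnote{The supremum can be restricted to rational parameters, so it is a Borel function of $\wt P$ and the data. A universally measurable choice then exists by \citet[Proposition 7.50]{BS78}.} Write $\wt\E$ for expectation under $\wt P$, and put $\wt\Sigma=\wt\E XX^\T$.

\medskip\noindent{\sc Step 2} (Deconvolution). Let $O=\{(x,y):|y-x^\T\bar\theta_1|>\tau/2\}$ and $t_n=n^{1/2}d^{-1/4}$. Compute
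\[
\varphi(t)=\wt\E\big\{1_O\,e^{it(Y-X^\T\bar\theta_2)}\big\},\qquad
\wh r^2=\wh\sigma^2\tr\Big\{\wt\Sigma\Big(\sum_{i\in I_2}X_iX_i^\T\Big)^{-1}\Big\},
\]
and then
\begin{equation}\label{Lhat}
\wh\Lambda_1=\frac{\wh r^2\varphi(0)}2-\frac1\pi\int_{-t_n}^{t_n}\frac{\sin\tau t}{t^3}\big(e^{t^2\wh r^2/2}-1\big)\varphi(t)\,dt.
\end{equation}

\medskip\noindent{\sc Step 3} (Correction). Define $\wh\Lambda_2$ by exchanging the two halves, and set
\[
\wh\Omega_{\rm dec}=\wh\Omega_{\rm plug}-n_1\wh\Lambda_1-n_2\wh\Lambda_2.
\]
Neither estimator uses $q$, $K$, $\sigma$ or $\Sigma$.

\subsection{Theoretical results}

\begin{theorem}\label{thm:plug}
Assume \eqref{range} and $\tau\to\infty$. Uniformly over $\cP$,
\[
\wh\Omega_{\rm plug}-\Omega=O_\PP\big(\sqrt d/\tau+d\tau^{-q}\big).
\]
If $d=o(\tau^{2q})$, then $\wh\Omega_{\rm plug}$ gives a valid calibration over $\cP$.
\end{theorem}

The second term in \eqref{dstar} is the larger one exactly when $\tau^q<n^{1/3}$. The next theorem covers that range.

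\begin{theorem}\label{thm:dec}
Assume $\log n\le\tau\le n^{1/(3q)}$ and $d(\log n)^{3/2}=o\{(n\tau^q)^{1/2}\}$. Then $\wh\Omega_{\rm dec}$ gives a valid calibration over $\cG$.
\end{theorem}

\begin{remark}[{\sf The gain from deconvolution}]
For $\tau=\log n$, Theorem~\ref{thm:plug} allows only a polylogarithmic dimension. Theorem~\ref{thm:dec} allows $d=\sqrt n$. It assumes no smoothness of the error law, which may have atoms whose locations depend on $X$.
\end{remark}

\section{Limits of data-driven calibration}\label{sec:lower}

Let $z_\alpha(P)$ be the upper $\alpha$-quantile of $G_P$. In this section $K\ge K_0$, for a sufficiently large constant $K_0=K_0(q)$.

\begin{theorem}\label{thm:lower}
There is a constant $\tau_0=\tau_0(q,K)$ with the following property. Assume \eqref{range} and $\tau\ge\tau_0$, and consider either of the cases
\begin{align*}
\text{\rm(a)}\quad&\mathcal Q=\cG,&D_n&=d\min\big\{\tau^{-q},\ (d/(n\tau^q))^{1/2}\big\}(\log n)^{-3/2};\\
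\text{\rm(b)}\quad&\mathcal Q=\cI,&D_n&=d\min\big\{\tau^{-q},\ d/n\big\}(\log n)^{-3/2}.
\end{align*}
Suppose that $D_n/\sqrt d\to\infty$. Then $R_n(\mathcal Q)\to1/2$. Moreover, fix $\alpha\in(0,1)$ and let $\wh z$ be any data-driven threshold with $\liminf_n\inf_{P\in\mathcal Q}\PP(T\le\wh z)\ge1-\alpha$. Then
\begin{equation}\label{over}
\liminf_{n\to\infty}\sup_{P\in\mathcal Q}\PP\{\wh z\ge z_\alpha(P)+cD_n\}\ge1-\alpha.
\end{equation}
Both conclusions remain true if $\Sigma$ is known to be the identity.
\end{theorem}

The fluctuations of $T$ are of order at most $\sqrt d$ (Lemma~\ref{lem:conc}). Thus \eqref{over} says that a threshold with guaranteed coverage must, under some law, overshoot by far more than the spread of $G_P$. Case (b) includes a fixed $\tau\ge\tau_0$ with $d$ a small constant fraction of $n$.

Combining the three theorems gives the main result.

\begin{theorem}[{\sf Critical dimension}]\label{thm:main}
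Assume $\log n\le\tau\le K\sqrt{n/d}$, and define $d_*$ by \eqref{dstar}. Then
\[
R_n(\cG)\to0\ \text{ if }\ \frac{d(\log n)^{3/2}}{d_*}\to0,\qquad
R_n(\cG)\to\frac12\ \text{ if }\ \frac{d}{d_*(\log n)^3}\to\infty.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $d=\lfloor n^a\rfloor$ and $\tau=v(n/d)^\eta$, where $0<a<1$, $0<\eta\le1/2$ and $1\le v\le K$. Put
\[
a_*=\frac{1+q\eta}{2+q\eta}\quad\text{for }\eta\le1/q,\qquad a_*=\frac{2q\eta}{1+2q\eta}\quad\text{for }\eta\ge1/q.
\]
Then $R_n(\cG)\to0$ for $a<a_*$, and $R_n(\cG)\to1/2$ for $a>a_*$. If $\eta\ge1/q$, then Condition~\ref{cond}{\rm(iii)} is automatic, and the same two limits hold for $\cP$ and for $\cI$.
\end{corollary}

\begin{remark}[{\sf The cost beyond the critical dimension}]
Let $\tau^q\ge n/d$ and $\tau\to\infty$. By \eqref{decomp}, Theorem~\ref{thm:plug} and Lemmas~\ref{lem:chi} and~\ref{lem:conc}, the plug-in threshold increased by $d\tau^{-q}\log n$ has asymptotic coverage at least $1-\alpha$ over $\cP$. It exceeds $z_\alpha(P)$ by $O_\PP(\sqrt d+d\tau^{-q}\log n)$. The overshoot in \eqref{over} is therefore sharp in this range, up to logarithmic factors.
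\end{remark}

\section{Discussion}\label{sec:disc}

The robustification parameter is normally chosen to balance bias against resistance to outliers. Our results show that it also fixes the dimension up to which the excess loss can be calibrated.

The lower bound concerns the sets \eqref{set}, and it comes from the jump of $\ell_\tau''$. It does not exclude confidence sets of other shapes. For example, Lemma~\ref{lem:chi} shows that the least squares ellipsoid has correct asymptotic coverage whenever $d=o(n)$, although its center lacks the deviation guarantees of the Huber estimator.

A logarithmic gap remains in Theorem~\ref{thm:main}. Both upper bounds use the constant conditional variance, and they control absolute rather than relative coverage error. Theorem~\ref{thm:dec} also needs a Gaussian design, and we have no efficient algorithm for its fitting step. We do not know whether its range can be reached in polynomial time, or for all sub-Gaussian designs.

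\appendix

\section{Notations and preliminaries}

Write $s=\sqrt{d/n}$ and $p=\tau^{-q}$, so that $s\le K/\tau$. Let $\bZ$ be the matrix with rows $Z_i^\T$, and let $\bZ_S$ consist of the rows indexed by $S$.

\subsection{Standard facts}

\begin{itemize}
\item[(F1)] Under Condition~\ref{cond}(i), for a fixed $S$ and $x>0$, with probability at least $1-2e^{-cx}$ we have $\big|\|\bZ_Su\|-\sqrt{|S|}\big|\le C\sqrt d+\sqrt x$ for all unit vectors $u$ \citep[Theorem 5.39]{V12}.
\item[(F2)] If $B$ is a symmetric matrix determined by the covariates, then $\boldsymbol\eps^\T B\boldsymbol\eps$ has conditional mean $\sigma^2\tr B$ and conditional variance at most $C\|B\|_F^2$. This follows by expanding the square.
\item[(F3)] Consider a multilinear quadratic form, with unit variance, in independent standardized variables whose third absolute moments are bounded. Its Kolmogorov distance from the same form in standard normal variables tends to zero with the largest influence, that is, the largest sum of squared coefficients involving one variable \citep[Theorem 2.1]{MOO10}.
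\item[(F4)] For a class of sets of VC dimension $O(d)$, the empirical law $P_n$ of $n$ observations satisfies $\sup_A|P_n(A)^{1/2}-P(A)^{1/2}|\lesssim(d\log n/n)^{1/2}$ with probability at least $1-1/n$ \citep[Theorem 5.1]{BBL05}.
\end{itemize}

\subsection{Technical lemmas}

The distribution functions of $(\chi_d^2-d)/\sqrt d$, $d\ge1$, are uniformly equicontinuous. Hence perturbations of size $o_\PP(\sqrt d)$ do not affect a chi-square approximation in Kolmogorov distance.

\begin{lemma}\label{lem:chi}
Under Condition~\ref{cond}{\rm(i)--(ii)} and $d=o(n)$, we have $\wh\sigma^2=\sigma^2+O_\PP(n^{-1/2})$. Moreover, the Kolmogorov distance between $2Q/\sigma^2$ and $\chi^2_d$ tends to zero uniformly.
\end{lemma}

\begin{proof}
By (F1), with probability tending to one, $\bZ$ has full rank and $\max_i\Pi_{ii}\lesssim(d+\log n)/n$. Condition on such a design. The first claim follows from (F2).

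The diagonal part $\sum_i\Pi_{ii}\eps_i^2$ has mean $\sigma^2d$ and variance $o(d)$, and the same holds for normal errors. For the off-diagonal part, $\sum_{i\ne j}\Pi_{ij}^2=d\{1-o(1)\}$ and $\sum_j\Pi_{ij}^2=\Pi_{ii}\to0$. So (F3) allows us to replace the errors by normal ones, for which $2Q/\sigma^2\sim\chi^2_d$.
\end{proof}

\begin{lemma}\label{lem:conc}
There is $\tau_0=\tau_0(q,K)\ge K$ such that, for $\tau\ge\tau_0$ and large $n$, every $P\in\cP$ satisfies $\E|T-\E T|\lesssim\sqrt d$. If $\tau\to\infty$, then $T-Q=c_{n,P}+o_\PP(\sqrt d)$ for nonrandom numbers $c_{n,P}$.
\end{lemma}

\begin{proof}
Put $\gamma=\tau^{-1}+n^{-1/5}$, $\zeta_i=\psi(\eps_i)Z_i$, $\bar\delta=n^{-1}\sum_i\zeta_i$ and $Q'=n\|\bar\delta\|^2/2$. For a unit vector $u$ and $k\ge2$,
\[
\E|u^\T\zeta_i|^k\le C^kk!\,\tau^{k-2},\qquad\E|u^\T\zeta_i|^{2k}\le C^kk!\,\tau^{2k-4}.
\]
Apply Bernstein's inequality on a $1/4$-net of the sphere. Since $\tau s\le K$ and $\|b\|\lesssim s$, this gives
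\begin{equation}\label{bern}
\PP\Big(\|\bar\delta\|>Csx\ \text{ or }\ \Big\|\sum_i\zeta_i\zeta_i^\T\Big\|>Cnx\Big)\le e^{-dx},\qquad x\ge1.
\end{equation}

\medskip\noindent{\sc Step 1} (Localization). Let $f_i(\delta)=\ell_\tau(\eps_i)-\ell_\tau(\eps_i-Z_i^\T\delta)$. Let $T_1$ be the maximum of $\sum_if_i$ over the unit ball, attained at $\wh\delta$. The gradient of $\sum_if_i$ at $\delta$ is $n\bar\delta-H(\delta)\delta$, where $H(\delta)=\sum_ia_iZ_iZ_i^\T$ with $a_i\in[0,1]$. Here $a_i=1$ unless $|\eps_i|>\tau/2$ or $|Z_i^\T\delta|>\tau/2$.

The following statements hold outside an event of probability $Ce^{-c\sqrt n}$. By (F1), $\|\bZ^\T\bZ/n-I\|\lesssim\gamma$. This and Hoeffding's inequality show that, for every $\|\delta\|\le1$, at most $\beta n$ indices have $a_i\ne1$, where $\beta=C(\tau^{-2}+n^{-1/4})$. By (F1) and a union bound, $\|\bZ_S\|^2\lesssim d+n\beta\log(e/\beta)\lesssim n\gamma$ for all $|S|\le\beta n$. Finally, $\|\bar\delta\|<1/2$ by \eqref{bern} with $x=c/s$. Thus, for large $\tau_0$ and $n$,
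\[
\sup_{\|\delta\|\le1}\|H(\delta)/n-I\|\le C\gamma\le1/2.
\]

The optimality condition is $n\bar\delta=\{H(\wh\delta)+\nu I\}\wh\delta$ for some $\nu\ge0$. On the event just described, it gives $\|\wh\delta\|\le2\|\bar\delta\|<1$. Hence $\nu=0$, $T=T_1$ and $\|\wh\delta-\bar\delta\|\lesssim\gamma\|\bar\delta\|$. In all cases $\|\wh\delta\|\le1$ and $0\le T_1\le T\le\|\boldsymbol\eps\|^2/2$. Therefore
\begin{equation}\label{loc}
\E|T-T_1|=o(1),\qquad\E\|\wh\delta\|^4\lesssim s^4,\qquad\E\|\wh\delta-\bar\delta\|^4\lesssim\gamma^4s^4.
\end{equation}

\medskip\noindent{\sc Step 2} (Comparison with $Q'$). Let $D=T_1-Q'$. Let $D^{(i)}$ be its value when observation $i$ is replaced by an independent copy, whose variables are $Z_i'$ and $\zeta_i'$. Since $\zeta_i^\T\delta-(Z_i^\T\delta)^2/2\le f_i(\delta)\le\zeta_i^\T\delta$, evaluating the modified criterion at $\wh\delta$ gives
\[
D-D^{(i)}\le(\zeta_i-\zeta_i')^\T(\wh\delta-\bar\delta)+\frac12(Z_i'^\T\wh\delta)^2+\frac{\|\zeta_i-\zeta'_i\|^2}{2n}.
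\]
The Efron--Stein inequality states that $\var D\le\sum_i\E(D-D^{(i)})_+^2$. With \eqref{bern}, \eqref{loc} and the Cauchy--Schwarz inequality, it yields
\[
\var D\lesssim n\gamma^2s^2+ns^4+d^2/n\lesssim\gamma^2d.
\]

\medskip\noindent{\sc Step 3} (The quadratic terms). For a symmetric kernel $h_{ij}$ of observations $i$ and $j$,
\[
\var\Big(\frac1n\sum_{i,j}h_{ij}\Big)\lesssim n^{-1}\E h_{11}^2+\E h_{12}^2+n\,\E\{\E(h_{12}|X_1,Y_1)\}^2.
\]
With $h_{ij}=\zeta_i^\T\zeta_j$ we get $\var Q'\lesssim d^2/n+d+n\|b\|^2\lesssim d$. This proves the first claim.

Next take $h_{ij}=\{\psi(\eps_i)\psi(\eps_j)-\eps_i\eps_j\}Z_i^\T Z_j$, and put $\Gamma=\bZ\bZ^\T/n$. Since $\E[\{\eps-\psi(\eps)\}^2|X]\lesssim\tau^{-2}$,
\[
\var(2Q'-\boldsymbol\eps^\T\Gamma\boldsymbol\eps)\lesssim d^2/n+d\tau^{-2}+n\|b\|^2\lesssim\gamma^2d.
\]
Finally, $\|\Gamma-\Pi\|_F=O_\PP(s\sqrt d)$ by (F1), and $\tr\Gamma-d=O_\PP(d/\sqrt n)$. So (F2) gives $\boldsymbol\eps^\T\Gamma\boldsymbol\eps-2Q=O_\PP(s\sqrt d)$. The second claim follows because $\gamma\to0$ and $s\to0$.
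\end{proof}

The last lemma compares two mixtures over a hidden direction.

\begin{lemma}\label{lem:mix}
Let $d\le n$ and let $\mu$ be a probability measure. For $j=0,1$ and unit vectors $u\in\R^d$, let $f_{j,u}$ be a probability density with respect to $\mu$, and put $g_u=f_{1,u}-f_{0,u}$. Suppose that
\begin{equation}\label{mixcond}
\int f_{j,u}^2\,d\mu\le1+\frac d{16n},\qquad\Big|\int g_ug_{u'}\,d\mu\Big|\le\epsilon\ \text{ whenever }|u^\T u'|\le\frac12.
\end{equation}
Let $\bar P_j$ be the law of $n$ independent draws from $f_{j,u}$, averaged over $u$ uniform on the sphere. Then
\[
\|\bar P_1-\bar P_0\|_1\le n(\epsilon+2e^{-d/32})^{1/2}.
\]
\end{lemma}

\begin{proof}
Change the observations from $f_{0,u}$ to $f_{1,u}$ one at a time. At a given step, let $W$ denote the other $n-1$ observations. Let $F_u$ be their joint density given $u$, and let $\nu_W$ be the posterior law of $u$ given $W$. The $L^1$ distance between the two consecutive mixtures is
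\[
\E\Big\|\int g_u\,\nu_W(du)\Big\|_{L^1(\mu)}\le\Big(\E\int g_ug_{u'}\,d\mu\Big)^{1/2},
\]
where $u,u'$ are independent draws from $\nu_W$.

By Bayes' rule, we may equally take $u$ to be the true direction and $u'$ a posterior draw. For a fixed $u'$, the set $\{u:|u^\T u'|>1/2\}$ has uniform measure at most $2e^{-d/8}$. Also $\int F_u^2\,d\mu^{n-1}\le e^{d/16}$. By the Cauchy--Schwarz inequality,
\[
\PP(|u^\T u'|>1/2)=\iiint F_u(w)\,1\{|u^\T u'|>1/2\}\,\nu_w(du')\,\mu^{n-1}(dw)\,du\le\big(e^{d/16}\cdot2e^{-d/8}\big)^{1/2}.
\]
Since $\int g_u^2\,d\mu\le d/(4n)\le1$, each step contributes at most $(\epsilon+2e^{-d/32})^{1/2}$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}

We first note that \eqref{valid} holds whenever $\tau\to\infty$ and $\wh\Omega-\Omega=o_\PP(\sqrt d)$. Indeed, \eqref{decomp} and Lemma~\ref{lem:conc} give
\[
T=Q+c_{n,P}+o_\PP(\sqrt d),\qquad M-\wh\Omega=c_{n,P}+o_\PP(\sqrt d).
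\]
By Lemma~\ref{lem:chi}, both $G_P$ and $\wh G$ are therefore uniformly close to the distribution function of $\sigma^2\chi_d^2/2+c_{n,P}$. Moreover, $T\le\wh z_\alpha$ is the event $2(Q+\wh\Omega-\Omega)/\wh\sigma^2\le\chi^2_{d,\alpha}$, and its left side is $2Q/\sigma^2+o_\PP(\sqrt d)$.

\subsection{Proof of Theorem~\ref{thm:plug}}

Let $N=\Sigma^{1/2}(\bar\theta_2-\theta^*)$. With probability tending to one, $\bZ_{I_2}^\T\bZ_{I_2}\succeq nI/4$. Given such a design,
\begin{equation}\label{Ncov}
\E(NN^\T|\bZ_{I_2})\preceq4\sigma^2I/n.
\end{equation}
In particular, $\|N\|=O_\PP(s)$. Define
\begin{equation}\label{k}
k(e,v)=\omega(e-v)-\omega(e)+\omega'(e)v=v^2\int_0^1(1-x)\,1\{|e-xv|>\tau\}\,dx,
\end{equation}
and put $\Lambda(\delta)=\E k(\eps,Z^\T\delta)$ for nonrandom $\delta$.

Since $\omega'(e)=e-\psi(e)$, we have $\E\omega'(\eps)Z=-b$. Given the second half of the sample, the variables $\omega(\eps_i-Z_i^\T N)-\omega(\eps_i)$, $i\in I_1$, are therefore independent with mean $b^\T N+\Lambda(N)$. Their variance is at most $C(\tau^{-2}\|N\|^2+\|N\|^4)$. By \eqref{Ncov}, $nb^\T N=O_\PP(\sqrt n\|b\|)=O_\PP(\sqrt d/\tau)$. Hence
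\begin{equation}\label{half}
\sum_{i\in I_1}\{\omega(Y_i-X_i^\T\bar\theta_2)-\omega(\eps_i)\}=n_1\Lambda(N)+O_\PP(\sqrt d/\tau).
\end{equation}

We have $0\le k(e,v)\le v^2(1\{|e|>\tau/2\}+1\{|v|>\tau/2\})$. Condition~\ref{cond} thus gives $0\le\Lambda(\delta)\lesssim p\|\delta\|^2$ for $\|\delta\|\le1$, and so $n_1\Lambda(N)=O_\PP(dp)$. The other half is treated in the same way. If $d=o(\tau^{2q})$, the total error is $o_\PP(\sqrt d)$.\qed

\subsection{Proof of Theorem~\ref{thm:dec}}

By \eqref{half} and symmetry, it suffices to prove that $n\{\wh\Lambda_1-\Lambda(N)\}=o_\PP(\sqrt d)$. Put $\kappa=(d\log n/n)^{1/2}$. The assumptions imply $d(\log n)^{3/2}=o(n^{2/3})$ and
\begin{equation}\label{small}
(\sqrt p+\kappa)\log n\to0,\qquad\sqrt d\,\kappa(\sqrt p+\kappa)\log n\to0.
\end{equation}
On $\R^{d+1}$ define the linear functions $e=y-x^\T\theta^*$ and $v=x^\T(\bar\theta_2-\theta^*)$. To avoid a clash of notation, we write exponentials as $\exp(\cdot)$ in this proof.

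\medskip\noindent{\sc Step 1} (Passing to the fitted law). The class $\mathcal A$ has VC dimension $O(d)$, and $P$ is a candidate in the fitting step. By (F4), with probability tending to one,
\begin{equation}\label{fit}
\sup_{A\in\mathcal A}|\wt P(A)^{1/2}-P(A)^{1/2}|\lesssim\kappa,\qquad\|\Sigma^{1/2}(\bar\theta_1-\theta^*)\|\le1.
\end{equation}
From now on, condition on a first half of the sample that satisfies \eqref{fit}.

Apply \eqref{fit} to the sets $\{|a^\T x|>1\}$ with $a^\T\Sigma a=1$. It shows that $B=\Sigma^{-1/2}\wt\Sigma\Sigma^{-1/2}$ has $\|B\|\le2$ for large $n$. Also $P(O)\lesssim p$, so $\wt p:=\wt P(O)$ satisfies $\sqrt{\wt p}\lesssim\sqrt p+\kappa$.

Suppose that $\|N\|\le1$. By \eqref{k},
\[
k(e,v)=\int_0^1\!\!\int_0^\infty2z(1-x)\,1\{|v|>z,\ |e-xv|>\tau\}\,dz\,dx.
\]
Each set in this formula belongs to $\mathcal A$ and has $P$-measure at most $Cp$. Its measures under $P$ and $\wt P$ therefore differ by at most $C\kappa(\sqrt p+\kappa)$. Under both laws $v$ is centered normal with variance at most $2\|N\|^2$. So the range $z>C\|N\|\sqrt{\log n}$ contributes at most $C\|N\|^2/n$.

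Outside $O$, the function $k(e,v)$ vanishes unless $|v|+|x^\T(\bar\theta_1-\theta^*)|>\tau/2$. That set has $\wt P$-measure at most $4\exp(-c\tau^2)$, which is smaller than any power of $n$. Consequently,
\begin{equation}\label{step1}
n\big|\Lambda(N)-\wt\E\{1_Ok(e,v)\}\big|=O_\PP\{d\kappa(\sqrt p+\kappa)\log n\}+o_\PP(1)=o_\PP(\sqrt d).
\end{equation}

\medskip\noindent{\sc Step 2} (Two copies of $N$ are nearly orthogonal). Let $\eps_i^\circ$ be $\eps_i$ clipped at $\pm1/s$ and then centered given $X_i$. Put $N_0=n_2^{-1}\sum_{i\in I_2}\eps_i^\circ Z_i$. Since $\E\{(\eps_i-\eps_i^\circ)^2|X_i\}\lesssim s^2$,
\[
\E\Big\|n_2^{-1}\sum_{i\in I_2}\eps_iZ_i-N_0\Big\|^2\lesssim s^4.
\]
Together with (F1), this gives $\|N_0\|=O_\PP(s)$ and $\|N-N_0\|=O_\PP(s^2)$. For large $n$, the event
\[
\cE=\big\{\bZ_{I_2}^\T\bZ_{I_2}\succeq nI/4,\ \ \|N_0\|\le Ls,\ \ \|N-N_0\|\le Ls^2\big\}
\]
therefore has probability as close to one as desired when the constant $L$ is large. In the rest of this proof, constants may depend on $L$.

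We have $|\eps_i^\circ|\le2\sqrt n$, $\E(\eps_i^{\circ2}|X_i)\le\sigma^2$ and $\exp(x)\le1+x+x^2\exp(|x|)$. Since $Z_i$ is Gaussian, it follows that for every fixed $L'$,
\begin{equation}\label{mgf}
\sup_{\|u\|\le L'}\E\exp(\sqrt n\,u^\T N_0)\le\{1+C(L')/n\}^{n_2}\le\exp\{C(L')\}.
\end{equation}
Let $(N',N_0',\cE')$ be an independent copy of $(N,N_0,\cE)$, and put $W=t_n^2N^\T BN'$. Then
\[
W=t_n^2N^\T BN_0'+t_n^2N_0^\T B(N'-N_0')+t_n^2(N-N_0)^\T B(N'-N_0').
\]
On $\cE\cap\cE'$, the last term is at most $Cd^{3/2}/n\le C$ in absolute value. On that event the vectors $t_n^2BN$ and $t_n^2B(N'-N'_0)$ have norm at most $C\sqrt n$, because $t_n^2s=\sqrt n$. Apply \eqref{mgf} conditionally to each of the first two terms, and use the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{W}
\E\{1_{\cE\cap\cE'}\exp(4|W|)\}\le C.
\end{equation}

\medskip\noindent{\sc Step 3} (Deconvolution in the fitted law). Under $\wt P$, the variable $v$ is $N(0,r^2)$ with $r^2=N^\T BN$. Define
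\begin{gather*}
\Psi_t=\exp(-itv+t^2r^2/2)-1+itv,\\
J(t)=\wt\E\{1_O\exp(ite)(1-itv)\},\qquad S(t)=\wt\E\{1_O\exp(ite)\Psi_t\}.
\end{gather*}
Then
\begin{equation}\label{ident}
\exp(t^2r^2/2)\varphi(t)=J(t)+S(t).
\end{equation}
The key point is that $S(t)$ is small, although $\Psi_t$ can be exponentially large.

Let $\Psi_t'$ be built from $N'$. The corresponding pair $(v,v')$ is jointly normal under $\wt P$, with covariance $N^\T BN'$. A direct calculation gives
\[
\wt\E\big(\Psi_t\overline{\Psi_t'}\big)=\exp(x)-1-x,\qquad x=(t/t_n)^2W.
\]
For $|t|\le t_n$, this is at most $(t/t_n)^4\exp(2|W|)$ in absolute value. Consider the second moment operator of the random element $1_\cE\Psi_t$ of $L^2(\wt P)$. Its squared Hilbert--Schmidt norm is $\E\{1_{\cE\cap\cE'}|\wt\E(\Psi_t\overline{\Psi'_t})|^2\}$. By \eqref{W}, its operator norm is at most $C(t/t_n)^4$. The function $1_O\exp(ite)$ does not depend on the second half of the sample, and its squared norm is $\wt p$. Hence
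\begin{equation}\label{S}
\E\{1_\cE|S(t)|\}\lesssim\sqrt{\wt p}\,(t/t_n)^2,\qquad|t|\le t_n.
\end{equation}
As $t\to0$, $2S(t)/t^2\to\wt\E\{1_O(r^2-v^2)\}$. Fatou's lemma gives
\begin{equation}\label{S0}
\E\big[1_\cE|\wt\E\{1_O(r^2-v^2)\}|\big]\lesssim\sqrt{\wt p}/t_n^2.
\end{equation}

Next, $\wt\E\{1_O\exp(ite)v\}=u_t^\T N$ for a nonrandom complex vector $u_t$, and $\|u_t\|^2\le2\wt p$ by the Cauchy--Schwarz inequality. By \eqref{Ncov},
\begin{equation}\label{J}
\E\{1_\cE|J(t)|\}\lesssim\sqrt{\wt p}\,(1+|t|/\sqrt n),\qquad t\in\R.
\end{equation}

Finally, $r^2$ is a quadratic form in the errors of the second half. When $\bZ_{I_2}^\T\bZ_{I_2}\succeq nI/4$, its matrix has Frobenius norm at most $C\sqrt d/n$, and its trace is the trace appearing in $\wh r^2$. By (F2) and Lemma~\ref{lem:chi},
\begin{equation}\label{r}
\wh r^2-r^2=O_\PP(\sqrt d/n)=O_\PP(t_n^{-2}).
\end{equation}

\medskip\noindent{\sc Step 4} (Fourier inversion). The Dirichlet integral $\pi^{-1}\int t^{-1}\sin(\tau t)\exp(itx)\,dt$ converges boundedly to $1\{|x|<\tau\}$ for $|x|\ne\tau$. Substituting it in \eqref{k} gives
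\[
k(e,v)=\frac{v^2}2-\frac1\pi\int_\R\frac{\sin\tau t}{t^3}\exp(ite)\{1-itv-\exp(-itv)\}\,dt.
\]
The expression in braces is at most $\min(t^2v^2/2,2|tv|)$ in absolute value, so Fubini's theorem applies under $\wt P$. Comparing with \eqref{Lhat},
\begin{align*}
\wh\Lambda_1-\wt\E\{1_Ok(e,v)\}={}&\frac12\wt\E\{1_O(\wh r^2-v^2)\}+\frac1\pi\int_{|t|>t_n}\frac{\sin\tau t}{t^3}\{J(t)-\varphi(t)\}\,dt\\
&-\frac1\pi\int_{|t|\le t_n}\frac{\sin\tau t}{t^3}\big\{\exp(t^2\wh r^2/2)\varphi(t)-J(t)\big\}\,dt.
\end{align*}
The first term is $O_\PP(\sqrt{\wt p}/t_n^2)$ by \eqref{S0} and \eqref{r}. So is the second, by \eqref{J}, $|\varphi|\le\wt p$ and $t_n\le\sqrt n$.

For the third term, \eqref{ident} and \eqref{r} give, uniformly in $|t|\le t_n$,
\[
\big|\exp(t^2\wh r^2/2)\varphi(t)-J(t)\big|\le O_\PP(1)\big\{(t/t_n)^2|J(t)|+|S(t)|\big\}.
\]
Also $\int_0^{t_n}t^{-1}|\sin\tau t|\,dt\lesssim\log n$. By \eqref{S}, \eqref{J} and Markov's inequality, the third term is $O_\PP(\sqrt{\wt p}\log n/t_n^2)$.

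Since $n/t_n^2=\sqrt d$, \eqref{small} shows that $n$ times the whole difference is $o_\PP(\sqrt d)$. Together with \eqref{step1}, this completes the proof.\qed

\section{Proofs for Section~\ref{sec:lower}}

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $\tau_0$ from Lemma~\ref{lem:conc}. The assumptions imply $\sqrt n\le d\le n$ for large $n$.

Fix a smooth probability density $\rho$ supported in $[1,2]$, and put $h_0(y)=\int\sin(ty)\rho(t)\,dt$. This is an odd Schwartz function with $|h_0|\le1$. Inserting a factor $e^{-\epsilon y}$ and letting $\epsilon\downarrow0$ shows that
\begin{equation}\label{h0}
\int_0^\infty y^2h_0(y)\,dy=-2\int t^{-3}\rho(t)\,dt<0.
\end{equation}
Let $\lambda=10\sqrt{\log n}$ and $h(y)=a_nh_0(\lambda y)$, with an amplitude $a_n\le1$ specified below. Let $c_0>0$ be a small constant and put $s_0=c_0s$. In the two constructions, the constants $C$ and those implicit in $\lesssim$ depend only on $q$.

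For a unit vector $u$, take $X\sim N(0,I)$ and $\theta^*=s_0u$. Write $V=u^\T X$ and $m=s_0V$. We construct laws $P_{0,u}$ and $P_{1,u}$ in $\mathcal Q$ that satisfy \eqref{mixcond} with $\epsilon=2n^{-21}$, and for which
\begin{equation}\label{sep}
\Delta:=\E_1\ell_\tau(\eps)-\E_0\ell_\tau(\eps)\ge cD_n/n.
\end{equation}
Each law is a mixture. We reveal the mixture label with each observation, which can only increase the $L^1$ distance.

\medskip\noindent{\sc Step 1} (Construction for case (a)). Let $w$ be the square of the characteristic function of a smooth even density supported in $[-1/2,1/2]$. Then $w$ is an even Schwartz function with $0\le w\le1=w(0)$. It is the characteristic function of a law on $[-1,1]$. Put $f=w/\int w$, $p_0=c_0p$ and $a_n^2=\min(1,s^2/p)$.

Under $P_{j,u}$, given $X$, the observation is an outlier with probability $\pi(m)=p_0w(m)$. In that case
\[
Y=\tau+s_0U,\qquad U\text{ has density }y\mapsto f(y)\{1+jh(y-V)\}.
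\]
Otherwise $\eps\sim N(-\beta(m),\varsigma^2(m))$, where
\[
\beta(m)=\frac{\pi(m)(\tau-m)}{1-\pi(m)},\qquad
\varsigma^2(m)=\frac{1-\pi(m)\{(\tau-m)^2+s_0^2\int y^2f(y)\,dy\}}{1-\pi(m)}-\beta(m)^2.
\]
Under $P_{0,u}$, the outliers thus lie near a hyperplane that does not depend on $u$. The functions $\pi$, $\beta$ and $\varsigma^2-1$, and their derivatives, are bounded by $Cp_0\tau^2\le Cc_0\tau^{-2}$. In particular, $\varsigma^2\in[0.9,1.1]$ for small $c_0$.

\emph{Membership in $\cG$.} The Fourier transform of $y^lf(y)$ is supported in $[-1,1]$, whereas $h$ has only frequencies of size at least $\lambda$. Hence $\int y^lf(y)h(y-V)\,dy=0$ for $l=0,1,2$. So the stated density integrates to one, $\E(\eps|X)=0$ and $\E(\eps^2|X)=1$. The rapid decay of $w$ gives $\E(|\eps|^q|X)\le C$.

The error depends on $X$ only through $V$, so $b=-u\,\E\{\omega'(\eps)V\}$. For an outlier, $|\omega'(\eps)|\le s_0|U-V|$, and the contribution to $\|b\|$ is at most $Cp_0s_0$. The remaining part of $\E\{\omega'(\eps)|X\}$ is a $C\tau^{-2}$-Lipschitz function of $m$. Since $\E V=0$, it contributes at most $Cs_0\tau^{-2}$. Thus $P_{j,u}\in\cG$ for $K\ge K_0$.

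\emph{Verification of \eqref{mixcond}.} Let $\mu$ be the labeled law obtained by setting $j=0$ and $m=0$. Under $\mu$, the label and $Y$ are independent of $X$. For normal densities $\phi_1,\phi_0$ with means $m_1,m_0$ and variances $v_1,v_0\in[0.9,1.1]$,
\[
\int\frac{\phi_1^2}{\phi_0}=\frac{v_0}{\{v_0^2-(v_1-v_0)^2\}^{1/2}}\exp\Big\{\frac{(m_1-m_0)^2}{2v_0-v_1}\Big\}.
\]
For the normal components of $P_{j,u}$ and $\mu$, given $X$, this is at most $e^{Cm^2}$. Moreover,
\[
\frac{\{1-\pi(m)\}^2}{1-p_0}+\frac{\pi(m)^2}{p_0}=1+\frac{\{\pi(m)-p_0\}^2}{p_0(1-p_0)}\le1+Cm^2.
\]
Therefore, for small $c_0$,
\[
\int f_{j,u}^2\,d\mu\le\E(1+Cm^2)e^{Cm^2}+p_0a_n^2\le1+Cc_0s^2\le1+\frac d{16n}.
\]

The difference $g_u$ equals $w(s_0V)h(U-V)$ on outliers and vanishes elsewhere. Let $V'=u'^\T X$ with $|u^\T u'|\le1/2$. Under $\mu$, given the label and $(U,V)$, the variable $V'$ is normal with variance at least $3/4$. The function $x\mapsto w(s_0x)h(U-x)$ is the Fourier transform of a measure of total variation at most one, supported on $\{|t|\ge\lambda-1\}$. Hence
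\[
\Big|\int g_ug_{u'}\,d\mu\Big|\le e^{-3(\lambda-1)^2/8}\le n^{-30}.
\]

\emph{Verification of \eqref{sep}.} Let $f_*(y)=\E\{w(s_0V)f(y+V)\}$. Uniformly in $s_0\le1$, this function is bounded and Lipschitz, and $f_*(0)\ge c$. The second moments of $\eps$ agree under the two laws, so
\begin{align}
\Delta&=-p_0\int\omega(\tau+s_0y)h(y)f_*(y)\,dy\notag\\
&=-\frac{p_0a_ns_0^2}{2\lambda^3}\int\big\{y_+^2+(-y-2\tau\lambda/s_0)_+^2\big\}h_0(y)f_*(y/\lambda)\,dy\notag\\
&=\frac{p_0a_ns_0^2}{\lambda^3}\Big\{f_*(0)\int t^{-3}\rho(t)\,dt+o(1)\Big\}.\label{Delta}
\end{align}
The last step uses \eqref{h0} and the rapid decay of $h_0$. This proves \eqref{sep}.

\medskip\noindent{\sc Step 2} (Construction for case (b)). Now put $p_0=c_0\min(p,s^2)$ and $a_n=1$. Let $\phi$ be the standard normal density. Independently of $X$, let $\eps$ be standard normal with probability $1-p_0$, and equal to $\pm(\tau+s_0U)$ with probability $p_0/2$ each. Here $U$ has density $\phi(1+jh)$, which integrates to one because $h$ is odd. These laws belong to $\cI$ for $K\ge K_0$.

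Under $\mu$, keep the same label probabilities, and let the label and $Y$ be independent of $X$. Let $Y$ be $N(0,1)$ or $N(\pm\tau,2s_0^2)$ according to the label. Gaussian integration gives
\[
\int f_{j,u}^2\,d\mu\le\E e^{m^2}+8p_0\le1+\frac d{16n}.
\]
On the label $\pm$, put $y=(\pm Y-\tau)/s_0$. Then $g_u=f_{0,u}\,h(y\mp V)$, and $f_{0,u}$ is proportional to $\phi(y\mp V)$ as a function of $V$. A normal law with variance at least $3/4$, reweighted by such a factor, is normal with variance at least $3/7$. Integrating first over $V'$ therefore gives, for $|u^\T u'|\le1/2$,
\[
\Big|\int g_ug_{u'}\,d\mu\Big|\le e^{-3\lambda^2/14}\int f_{0,u}f_{0,u'}\,d\mu\le2n^{-21}.
\]

The quadratic part of $\ell_\tau$ contributes $p_0\tau s_0\int yh(y)\phi(y)\,dy=O(n^{-40})$ to $\Delta$. The rest is given by \eqref{Delta} with $f_*=\phi$. So \eqref{sep} holds again.

\medskip\noindent{\sc Step 3} (Conclusion). In both cases, Lemma~\ref{lem:mix} gives $\|\bar P_1-\bar P_0\|_1\lesssim n^{-9}$. By rotation invariance, the law $G_j$ of $T$ under $P_{j,u}$ does not depend on $u$.

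The statistic $\cL_\tau(\wh\theta_\tau)$ lies between $0$ and $\|\boldsymbol\eps\|^2/2$, so its second moment is $O(n^2)$ under both mixtures. By the Cauchy--Schwarz inequality, its two expectations differ by $O(n^{-7/2})$. Since $T=\cL_\tau(\theta^*)-\cL_\tau(\wh\theta_\tau)$,
\[
\E_1T-\E_0T=n\Delta+o(1)\ge cD_n.
\]
Let $z_0$ be the midpoint of these two means. By Lemma~\ref{lem:conc} and $D_n/\sqrt d\to\infty$, we have $G_0(z_0)\to1$ and $G_1(z_0)\to0$. Any estimator $\wh G$, which we may take to have values in $[0,1]$, thus satisfies
\[
\E_{\bar P_0}|\wh G(z_0)-G_0(z_0)|+\E_{\bar P_1}|\wh G(z_0)-G_1(z_0)|\ge1-o(1).
\]
Hence $R_n(\mathcal Q)\to1/2$.

If $\wh z$ has the stated coverage, then $\bar P_1(\wh z>z_0)\ge1-\alpha-o(1)$. The same then holds under $\bar P_0$, and so under $P_{0,u}$ for some $u$. Finally, Lemma~\ref{lem:conc} gives
\[
z_\alpha(P_{0,u})\le\E_0T+C\sqrt d/\alpha\le z_0-cD_n
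\]
for large $n$. This proves \eqref{over}.\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

For the first limit in Theorem~\ref{thm:main}, split the sequence into two parts. When $\tau^q>n^{1/3}$, we have $d_*=\tau^{2q}$ and Theorem~\ref{thm:plug} applies. Otherwise $d_*=(n\tau^q)^{1/2}$ and Theorem~\ref{thm:dec} applies. For the second limit, case (a) of Theorem~\ref{thm:lower} has
\[
\frac{D_n}{\sqrt d}=\min\Big\{\Big(\frac d{\tau^{2q}}\Big)^{1/2},\ \frac d{(n\tau^q)^{1/2}}\Big\}(\log n)^{-3/2}\to\infty.
\]

In Corollary~\ref{cor}, the ratio $d/d_*$ tends polynomially to zero when $a<a_*$, and polynomially to infinity when $a>a_*$. This gives the claims for $\cG$.

Now let $\eta\ge1/q$. Then $\tau^q\ge n/d$, so Remark~\ref{rem:bias} applies. If $a<a_*$, then $d=o(\tau^{2q})$, and $R_n(\cP)\to0$ by Theorem~\ref{thm:plug}. If $a>a_*$, then $d$ exceeds both $\tau^{2q}$ and $n^{2/3}$ by a power of $n$, because $a_*\ge2/3$. Case (b) of Theorem~\ref{thm:lower} then gives $R_n(\cI)\to1/2$. The remaining limits follow from $\cI\subset\cG\subset\cP$.\qed

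\end{document}
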